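# Computing the Limit of a Potential Reduction Algorithm for Generalized Nash Equilibrium Problems is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

We study the worst-case complexity of the potential reduction algorithm for generalized Nash equilibrium problems in exact arithmetic. From a polynomial-space computation and an integer $b$ we construct a linear-quadratic two-player game of polynomial size with $m$ bound constraints. On this game the algorithm converges to one and the same nondegenerate equilibrium from every starting point with entries of size at most $2^b$ and barrier arguments at least $2^{-b}$. This holds for every potential weight in $[m+1/b,2m)$ and all centering and linesearch parameters allowed by the convergence theory. The limit reveals the result of the computation, so predicting it is PSPACE-hard, and at least $2^b$ iterations are needed for an accuracy of polynomially many digits. For specially constructed starting points and rapidly vanishing centering, the hardness persists for separable strongly convex costs with shared linear constraints, as soon as the starting multipliers of the players may differ by a factor $\rho>1$. For equal multipliers any limit solves a convex quadratic program. Further, for jointly convex linear-quadratic games with compact feasible set, it is CLS-complete to find an approximate KKT point or a point of the level set where the hypotheses for convergence nearly fail.

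Keywords: Generalized Nash equilibrium problem, potential reduction algorithm, active set identification, PSPACE, CLS.

2020 Mathematics Subject Classification: 90C51, 91A10, 68Q17, 90C33.

## 1. Introduction

The potential reduction method of [23, 26] was adapted to generalized Nash equilibrium problems (GNEPs) in [7], and it has become a standard solver for their KKT systems. Its asymptotic speed is the topic of Dreves [6]. Three observations of that paper are our starting point. The number of iterations is bounded in terms of the smallest stepsize, for which no estimate is given [6, Corollary 4.11]. The Newton direction provides indicators for the constraints that are active at the limit, and it is asked how they could be used to shorten a run [6, Theorem 4.6 and Section 8]. Finally, if all players begin with the same values for a shared constraint, these values remain equal [6, Corollary 4.3].

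We ask how hard it is to know where the algorithm is going, and how much this depends on equal starting values. Our answers concern linear-quadratic GNEPs (LQGNEPs).

- Deciding whether a constraint is active at the limit is PSPACE-hard (Theorem 5.2 and Corollary 5.3). The limit in our games is nondegenerate. It is the same for an exponentially large range of starting points and for all admissible centering and linesearch rules, provided that the weight of the potential is not too close to its lower bound.
- If each cost is a strongly convex function of the player's own variables and the coupling constraints are shared, then for equal starting values any limit is computable in polynomial time. If the starting multipliers may differ by any fixed factor $\rho>1$, predicting the limit is PSPACE-hard (Theorem 6.1). Here the starting point is part of the construction, and the centering condition (A3) of [6] is imposed.
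- The algorithm finds an approximate KKT point or runs into a point of the level set where boundedness or nonsingularity nearly fails. For jointly convex LQGNEPs with compact feasible set this search problem is CLS-complete (Theorem 5.5). It is thus exactly as hard as the problem solved by gradient descent [11].

Let us compare this with earlier work. Upper bounds for interior point methods on nonmonotone linear complementarity problems depend on a handicap that can be exponentially large, see [19] and the recent improvements [8, 22]. Potential reduction was used in [5] to place the P-matrix complementarity problem in CLS. Exponential lower bounds are known for complementary pivoting [24] and, with data of exponential length, for interior point methods in linear programming [2].

Closest to our main result is the theorem of Goldberg, Papadimitriou and Savani [16] that the equilibria selected by several homotopy methods, and by the Lemke–Howson method for any dropped label, are PSPACE-hard to compute. Similar results hold for the path of the simplex method [1, 14]. All these methods follow a prescribed path. The potential reduction algorithm takes long steps from arbitrary infeasible points, and its iterates are restricted only by the decrease of the potential. To our knowledge, no PSPACE-hardness result was known for a method of this type.

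We borrow several tools. Embedding a line in a fixed point map goes back to [18], and the simulation of arithmetic gates by players to [4]. Lemma 4.2 is a variant of the mesa construction of [12]. Reductions that control the number or the index of equilibria were recently given in [15, 20]. The new ingredients are a confinement lemma for the polygon through the iterates, a separation of scales that makes the algorithm forget its starting point, and a pair of shared constraints that turns unequal multipliers into a one-way signal.

Section 2 recalls the algorithm and proves the confinement lemma. Section 3 fixes the notation and the problems we reduce from. In Section 4 we encode these problems by piecewise linear equations. Section 5 contains the PSPACE-hardness and the CLS-completeness, and Section 6 treats shared constraints. Section 7 gives an explicit example with exponentially long runs, and Section 8 closes with open questions.

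## 2. Potential reduction algorithm for LQGNEPs

In an LQGNEP, player $\nu$ chooses a block $x^\nu$ of $x\in\mathbb R^n$ to minimize a quadratic function $\theta_\nu(x)$, convex in $x^\nu$, subject to affine constraints $g^\nu(x)\le0$. All data are rational. The game is *jointly convex* if every constraint either involves only the variables of its owner or is *shared*, that is, appears in the list of every player.

We stack all lists into $g:\mathbb R^n\to\mathbb R^m$, with Jacobian $B$. We stack the gradients of the players' Lagrangians into $F(x,\lambda)=F(0,0)+Ax+E\lambda$. As in [6], the KKT points are the zeros with $\lambda,w\ge0$ of

$$H(z):=\big(F(x,\lambda),\ g(x)+w,\ \lambda\circ w\big),\qquad z=(x,\lambda,w).$$

On the convex set $Z_I:=\{z\mid\lambda>0,\ w>0,\ g(x)+w>0\}$ the potential is

$$\psi(z):=\zeta\ln\|H(z)\|^2-\sum_{i=1}^{2m}\ln H_{n+i}(z)=2(\zeta-m)\ln\|H(z)\|+\sum_{i=1}^{2m}\ln\frac{\|H(z)\|}{H_{n+i}(z)}.\tag{1}$$

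Let $a:=(0_n,1_{2m})$ and $\mu_k:=a^\top H(z^k)/(2m)$.

**Algorithm 1: Potential Reduction Algorithm**

`(S.0)` Take $z^0\in Z_I$, $\gamma,\underline\eta\in(0,1)$, $\zeta\in(m,2m)$, and $k:=0$.

`(S.1)` Pick $\sigma_k\in[0,1)$ and solve $JH(z^k)d^k=-H(z^k)+\sigma_k\mu_ka$.

`(S.2)` Pick $\eta_k\in(\underline\eta,1)$. Let $t_k$ be the largest $t\in\{1,\eta_k,\eta_k^2,\dots\}$ with $z^k+td^k\in Z_I$ and $\psi(z^k+td^k)\le\psi(z^k)+\gamma t\nabla\psi(z^k)^\top d^k$.

`(S.3)` Put $z^{k+1}:=z^k+t_kd^k$, increase $k$, and return to `(S.1)`.

From $\|H(z^k)\|^2\ge2m\mu_k^2$ and $\sum_i\mu_k/H_{n+i}(z^k)\ge2m$ one gets the known descent property

$$\nabla\psi(z^k)^\top d^k\le-2(\zeta-m)(1-\sigma_k).\tag{2}$$

Block elimination gives, for $z\in Z_I$,

$$|\det JH(z)|=\Big(\prod_{i=1}^m w_i\Big)\,\big|\det\big(A+E\operatorname{diag}(\lambda_i/w_i)B\big)\big|.\tag{3}$$

We call the union of the segments $[z^k,z^{k+1}]$ the *polygon* of a run. The next lemma shows that a run cannot jump between components of the set

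$$\mathcal N(R):=\Big\{z\in Z_I\ \Big|\ \|H(z)\|\le R,\ \ H_{n+i}(z)\ge\frac{\|H(z)\|^{2m+1}}{2R^{2m}}\ \text{ for } i=1,\dots,2m\Big\}.$$

**Lemma 2.1.** *Let $R\ge\exp\big(\psi(z^0)/(2\zeta-2m)\big)$. Then $\mathcal N(R)$ contains the level set $\{z\in Z_I\mid\psi(z)\le\psi(z^0)\}$ and the polygon of every run from $z^0$, as far as the run is defined.*

*Proof.* All terms of the last sum in (1) are nonnegative. On the level set we therefore have $\|H\|\le R$ and

$$H_{n+i}\ge\|H\|\,(\|H\|/R)^{2(\zeta-m)}\ge\|H\|^{2m+1}/R^{2m}.\tag{4}$$

Write $H^k:=H(z^k)$ and $\bar H:=(1-t_k)H^k+t_k\sigma_k\mu_ka$. Since $\mu_ka$ is an orthogonal projection of $H^k$, we have $\|\bar H\|\le\|H^k\|$. Also $\bar H_{n+i}\ge0$. As $H$ is quadratic, the point $z=z^k+r(z^{k+1}-z^k)$ with $r\in[0,1]$ satisfies

$$H(z)=(1-r)H^k+r(1-r)\bar H+r^2H^{k+1}.$$

Hence

$$\|H(z)\|\le(1-r^2)\|H^k\|+r^2\|H^{k+1}\|,\qquad H_{n+i}(z)\ge\tfrac12\big((1-r^2)H^k_{n+i}+r^2H^{k+1}_{n+i}\big).$$

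The claim follows from (4) at both endpoints and the convexity of $h\mapsto h^{2m+1}$ on $\mathbb R_+$. □

The exponent in (4) is weaker than the one stated in [6, Lemma 4.9], whose proof estimates the barrier sum in the wrong direction. We use neither that lemma nor the rates derived from it. The following localized convergence theorem is in essence [6, Theorem 2.1 and Remark 3.3].

**Lemma 2.2.** *Let $\limsup\sigma_k<1$. Suppose the iterates lie in a bounded set $\mathcal R\subseteq\mathcal N(R)$ that is closed relative to $Z_I$ and on which $JH$ is nonsingular. Then $H(z^k)\to0$.*

*Proof.* Otherwise a subsequence converges to some $\bar z$ with $H(\bar z)\ne0$. The definition of $\mathcal N(R)$ gives $\bar z\in Z_I$, so $\bar z\in\mathcal R$. Along the subsequence the directions are bounded, and the slopes (2) stay away from zero. Since $\psi$ is smooth near $\bar z$, the stepsizes stay away from zero too. Thus $\psi(z^k)\to-\infty$, which contradicts the continuity of $\psi$ at $\bar z$. □

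## 3. Notations and line systems

The letter $C$ stands for a number $\ge1$ that may change at each occurrence. Its logarithm is bounded by a fixed polynomial in the encoding length of the data *fixed up to that point*, where the integer $b\ge1$ counts in unary. Choosing a parameter *small* means taking a power of $1/2$ below finitely many bounds of the form $1/C$. We make only a fixed number of such choices in succession, so all of them take polynomial time.

We use a standard consequence of the size estimates and the sensitivity theorem of linear programming [25, Chapter 10]. If a point violates a rational system of linear inequalities by at most a small number $\tau$, then the system has a solution within distance $C\tau$ of that point.

For the classes of total search problems we refer to [11]. We need the equalities $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{EOPL}$ from [11, 17].

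**Definition 3.1.** A *line system* consists of integers $T\ge1$ and $K=2^\iota\ge2$, written in binary, and a family of maps $\ell:\{0,\dots,T\}\to\{0,\dots,K-1\}$, called *lines*. Distinct lines differ at every argument, and there is a *main line* $\ell_0$ with $\ell_0(0)=0$. The family is given by a Boolean circuit which decides for $(i,v)$ whether some line has $\ell(i)=v$, and then returns $\ell(i\pm1)$. Lines are extended to $\mathbb Z$ as constants on both sides. The *value* of the system is $1$ if $\ell_0(T)\ge K/2$, and $0$ otherwise.

**Lemma 3.2.** (a) *Computing the value of a line system is PSPACE-hard.*

(b) *It is CLS-hard to find a number that equals $\ell(T)$ for some line $\ell$, or $\ell(0)$ for some line $\ell\ne\ell_0$.*

*Proof.* (a) Iterating a reversible circuit is complete for polynomial space [3, 9]. That is, for a language in PSPACE and an input word, one can compute in polynomial time a number $T$ and circuits for a permutation $S$ of $\{0,\dots,K-1\}$ and its inverse, such that the leading bit of $S^T(0)$ decides membership. Take the lines $i\mapsto S^i(v)$.

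(b) The defining problem of EOPL [13] has circuits $S,P$ on $\{0,\dots,K-1\}$ and a circuit $V$ with values in $\{0,\dots,T\}$, where $P(0)=0\ne S(0)$ and $V(0)=0$. A solution is a vertex $v$ satisfying one of the following:

- $P(S(v))\ne v$;
- $S(P(v))\ne v\ne0$;
- $S(v)\ne v=P(S(v))$ and $V(S(v))\le V(v)$.

Draw an arc $v\to S(v)$ if $P(S(v))=v$ and $V(S(v))>V(v)$. The arcs form disjoint paths. We may assume that one of them starts at $0$, since otherwise $0$ is a solution. The last vertex of a maximal path is a solution. If its first vertex is $v\ne0$, then $v$ or $P(v)$ is a solution.

For each maximal path let $\ell(i)$ be its last vertex with $V\le i$, or its first vertex if there is none. The relation $\ell(i)=v$ and the values $\ell(i\pm1)$ can be determined from $v$ and its two neighbors. □

Put $[r]:=\min\{1,\max\{0,r\}\}$. The tent map is $\Delta(r):=[2r]-[2r-1]$. Its iterates satisfy $\Delta^j(r)=2\operatorname{dist}(2^{j-1}r,\mathbb Z)$ on $[0,1]$.

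**Definition 3.3.** A *linear circuit* has inputs $x_0,\dots,x_3$ and gates $x_j=[\alpha_j(x)]$, $j=4,\dots,p$, where $\alpha_j$ is a rational affine function of $x_0,\dots,x_{j-1}$. An *output* is a rational affine function of $x$.

For $\vartheta\in[0,1]^{p+1}$ the *formal gradient* $\nabla^\vartheta$ of an input is the corresponding unit vector of $\mathbb R^4$. For a gate it is $\nabla^\vartheta x_j:=\vartheta_j\nabla^\vartheta\alpha_j$, and it extends linearly to affine functions.

A pair $(x,\vartheta)$ is a *$\tau$-evaluation* if the inputs lie in $[-1,2]$ and every gate satisfies

$$|x_j-[\alpha_j(x)]|\le\tau,\qquad\vartheta_j\ge1-\tau\ \text{ if }\alpha_j(x)\in(\tau,1-\tau),\qquad\vartheta_j\le\tau\ \text{ if }\alpha_j(x)\notin[-\tau,1+\tau].\tag{5}$$

Note that $\vartheta_j$ is arbitrary near a kink of the gate.

**Lemma 3.4.** *For small $\tau$, every $\tau$-evaluation is within distance $C\tau$ of a $0$-evaluation.*

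*Proof.* We set up a linear system for a point $\bar x$ with inputs in $[-1,2]$, and we define $\bar\vartheta$, gate by gate.

- If $\alpha_j(x)\in(\tau,1-\tau)$, require $\bar x_j=\alpha_j(\bar x)\in[0,1]$ and put $\bar\vartheta_j:=1$.
- If $\alpha_j(x)<-\tau$, require $\alpha_j(\bar x)\le0=\bar x_j$ and put $\bar\vartheta_j:=0$. Treat $\alpha_j(x)>1+\tau$ symmetrically.
- If $\alpha_j(x)$ is within $\tau$ of $e\in\{0,1\}$, require $\bar x_j=\alpha_j(\bar x)=e$ and keep $\vartheta_j$.

The point $x$ violates this system by at most $2\tau$, so there is a solution $\bar x$ within distance $C\tau$. □

## 4. Encoding line systems by piecewise linear equations

We first construct a smooth family of maps whose fixed points travel along the lines. Let $\phi(r):=3[r]^2-2[r]^3$. For a line $\ell$ and $t\in[i,i+1]$, $i\in\mathbb Z$, define

$$c_\ell(t):=\ell(i)\,(1,1)+\big(\ell(i+1)-\ell(i)\big)\big(\phi(2t-2i),\ \phi(2t-2i-1)\big)\in\mathbb R^2.$$

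On the first half of the interval the second coordinate equals $\ell(i)$. On the second half the first coordinate equals $\ell(i+1)$. Hence $\|c_\ell(t)-c_{\ell'}(t)\|_\infty\ge1$ for $\ell\ne\ell'$. Moreover, given $(t,u)$, a curve with $\|u-c_\ell(t)\|_\infty<1/2$ can be found by rounding one coordinate of $u$.

Let $\beta(v):=\phi(2-4|v_1|)\,\phi(2-4|v_2|)$. This function equals $1$ for $\|v\|_\infty\le1/4$ and $0$ for $\|v\|_\infty\ge1/2$. For $\xi=(t,u)\in\mathbb R\times\mathbb R^2$ put

$$\chi_{\ell_0}(\xi):=1-\phi(t+4)\big(1-\beta(u-c_{\ell_0}(t))\big),\qquad\chi_\ell(\xi):=\phi(t+3)\,\beta(u-c_\ell(t))\quad(\ell\ne\ell_0).$$

At each point at most one of these functions is nonzero. Let $\chi$ be their sum. With $\xi^0:=(-5,0,0)$ and $\bar t(s):=-5+(T+6)\phi(8s-2)$ we define

$$G(s,\xi):=\big(1-\phi(8s-1)\big)\xi^0+\phi(8s-1)\Big(\sum_\ell\chi_\ell(\xi)\,\big(\bar t(s),c_\ell(t)\big)+\big(1-\chi(\xi)\big)\,(t-1,u)\Big).$$

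This map is continuously differentiable and can be evaluated, with its derivative, in polynomial time at rational points. Let $Y:=2(T+K+5)$. For $\|\xi\|_\infty\le5Y$, the map, its derivative and the Lipschitz constant of its derivative are bounded by $C$. The point $(t-1,u)$ has positive weight only if $t>-4$. Hence $G(s,\cdot)$ maps every cube $[-Y',Y']^3$ with $Y'\ge Y$ into itself.

**Lemma 4.1.** *Let $\|\xi\|_\infty\le2Y$ and $\|\xi-G(s,\xi)\|_\infty\le1/(100Y)$. Then $\|u-c_\ell(t)\|_\infty\le1/8$ for exactly one line $\ell$, and $\ell=\ell_0$ if $s\le1/4$. Unless $\ell\ne\ell_0$ and $t\le-2$, we have $G(s,\xi')=(\bar t(s),c_\ell(t'))$ for all $\xi'=(t',u')$ near $\xi$.*

*Proof.* Let $s\le1/4$, so that $\bar t(s)=-5$. If $t\ge-4$, the first component of $G$ is at most $t-1$, which is excluded. For $t<-4$ we have $G=\xi^0=(\bar t(s),c_{\ell_0}(t))$, and all claims follow.

Let $s>1/4$. The first component of $\xi-G$ is $1-\chi(\xi)(1+\bar t(s)-t)$. Hence $\chi(\xi)=\chi_\ell(\xi)\ge1/(8Y)$ for one line $\ell$. The other two components are $\chi_\ell(\xi)(u-c_\ell(t))$, so $\|u-c_\ell(t)\|_\infty\le8/100$. Therefore $\chi_\ell=1$ near $\xi$ if $\ell=\ell_0$ or $t>-2$. □

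To control Newton matrices, we need a circuit all of whose formal gradients are accurate. As in [12], we take a maximum over several shifted grids.

**Lemma 4.2.** *Let $f:\mathbb R^4\to\mathbb R$ and $\nabla f$ be computable in polynomial time at rational points. On $[-2,3]^4$ let $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ be at most $L$, where $L\ge1$. Given $\epsilon>0$, one can construct in polynomial time a linear circuit with an output $o$ such that every $0$-evaluation satisfies*

$$|o(x)-f(x_0,\dots,x_3)|\le\epsilon,\qquad\|\nabla^\vartheta o-\nabla f(x_0,\dots,x_3)\|\le\epsilon.$$

*Proof.* The positive part of a quantity with $|r|<U$ is $U[r/U]$. This provides maxima through $\max\{r,r'\}=r+(r'-r)_+$, and likewise minima. The formal gradient of a maximum is then a convex combination of the formal gradients of the terms attaining it, and the same holds for a minimum.

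*Step 1: Grids.* Let $h=2^{-k}\le1/2$. For $i=0,\dots,4$ and $l=0,\dots,3$ put

$$r_{il}:=(x_l+2)/h-i/5\in[0,2^{k+2}],\qquad\delta_i:=\min_l\operatorname{dist}(r_{il},\mathbb Z).$$

We compute the distances as $\frac12\Delta^{k+3}(r_{il}/2^{k+2})$. The formal slope of $\Delta$ lies in $[-2,2]$, so $\|\nabla^\vartheta\delta_i\|\le1/h$. For each $l$, at most one $i$ has $\operatorname{dist}(r_{il},\mathbb Z)<1/10$. Hence $\delta_i\ge1/10$ for some $i$.

*Step 2: Tangent planes.* Suppose $\delta_i\ge1/40$. The gate $[\frac12+40(r_{il}-2^{k+1})]$ returns the leading bit of $\lfloor r_{il}\rfloor$. Subtracting its contribution and repeating yields all bits. The arguments of these gates lie outside $[0,1]$, so their formal gradients vanish.

The bits determine a corner of the cell of the $i$-th grid that contains the input. We write the tangent plane of $f$ at this corner as an affine function of the numbers $\hat x_l:=(x_l+2)/5\in[\frac15,\frac45]$. A Boolean circuit, built from NAND gates $[2-e-e']$, computes its coefficients with accuracy $h^2$, each as a binary number minus a fixed offset. These bits again have formal gradient zero. For such a bit $e$, the gate $[\hat x_l+e-1]$ returns $e\hat x_l$ with the correct gradient, because its argument is not at a kink.

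A linear combination of these gates and the inputs is an output $o_i$ with

$$|o_i-f|\le c_0Lh^2,\qquad\|\nabla^\vartheta o_i-\nabla f\|\le c_0Lh\qquad\text{if }\delta_i\ge1/40,$$

where $c_0$ is an absolute constant. Since all gates take values in $[0,1]$, we can also arrange $|o_i|\le c_0L$ for every input.

*Step 3: Removing unreliable grids.* Put $o:=\max_i(o_i-q_i)$ with

$$q_i:=60c_0Lh^2\big(\tfrac1{10}-\delta_i\big)_++120c_0L\big(\tfrac1{20}-\delta_i\big)_+.$$

An index with $\delta_i\ge1/10$ shows $o\ge-c_0L$ and $o\ge f-c_0Lh^2$. If $\delta_i\le1/40$, then $o_i-q_i\le-2c_0L$. If $1/40\le\delta_i\le1/20$, then $o_i-q_i\le f-2c_0Lh^2$. So every index attaining the maximum has $\delta_i>1/20$. For such an index the second term of $q_i$ has formal gradient zero, and $\|\nabla^\vartheta q_i\|\le60c_0Lh$.

Thus $|o-f|\le c_0Lh^2$ and $\|\nabla^\vartheta o-\nabla f\|\le61c_0Lh$. It remains to choose $h$ small. □

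We now feed three outputs back into the inputs $x_1,x_2,x_3$. The remaining input $s:=x_0$ is called the *clock*. Given affine functions $\alpha_1,\dots,\alpha_p$, we call $x$ a *$\tau$-solution* if $s\in[-1,2]$ and $|x_j-[\alpha_j(x)]|\le\tau$ for all $j\ge1$. We set $\alpha_0\equiv-1$, denote the Jacobian of $\alpha=(\alpha_0,\dots,\alpha_p)$ by $Q$, and write $\Theta:=\operatorname{diag}(\vartheta)$.

**Proposition 4.3.** *From a line system and $b$ one can compute in polynomial time a linear circuit, outputs $\alpha_1,\alpha_2,\alpha_3$, a gate index "$\mathrm{out}$" and $\tau\in(0,1/8)$ with the following properties.*

(a) *The indices $0,\dots,p$ split into sets $J_1,J_2$ such that $\alpha_j$ does not depend on $x_i$ if $i$ and $j$ lie in the same set. Moreover $\det(I-Q)=1$.*

(b) *Each $\tau$-solution is assigned to a line $\ell$. The assignment is locally constant, and $\ell=\ell_0$ if $s\le1/4$. Certain $\tau$-solutions with $\ell\ne\ell_0$ are called exceptional, and $\ell(0)$ can be read off from them by rounding. From a non-exceptional $\tau$-solution with $s\ge3/8$ the same rounding gives $\ell(T)$. In that case $\alpha_{\rm out}(x)\ge3/2$ if $\ell(T)\ge K/2$, and $\alpha_{\rm out}(x)\le-1/2$ otherwise.*

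(c) *We have $\det(I-\Theta Q)\ge1/2$ in each of the following cases:*

- (c1) *$\vartheta_1,\vartheta_2,\vartheta_3\le\tau$;*
- (c2) *$(x,\vartheta)$ is a $\tau$-evaluation with $s\le1/8$;*
- (c3) *$(x,\vartheta)$ is a $\tau$-evaluation and $x$ is a non-exceptional $\tau$-solution.*

(d) *A polygonal path of $\tau$-solutions leading from $s\le1/8$ to $s\ge3/8$ has at least $2^b$ segments.*

(e) *There is exactly one $0$-solution $x^\circ$ with $s=0$, and it is computable in polynomial time. There is exactly one $0$-solution $x^*$ with $s=1/2$ on the main line. At both points $\alpha_j\notin\{0,1\}$ for all $j$.*

*Proof.* We identify $(x_1,x_2,x_3)$ with $\xi=(t,u):=Y(2x_1-1,2x_2-1,2x_3-1)$ and let $\tilde G$ be the map $G$ in these coordinates. Choose $\epsilon$ small. Lemma 4.2 gives outputs $o_1,o_2,o_3$ approximating the components of $\tilde G$. We extend the circuit in three ways.

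1. Put $\alpha_l:=o_l-[o_l-U]$ for $l=1,2,3$, where $U$ exceeds all values of $o_l$. This changes neither values nor formal gradients at $0$-evaluations. For $\vartheta=(1,\dots,1)$ it gives $\nabla^\vartheta\alpha_l=0$.
2. Add the gate $x_{\rm out}=[4u_1-2K+5/2]$, and gates for the output $o_4:=\Delta^{b+2}(s)$.
3. Add for each input and gate $x_j$ a copy $x_j'=[(x_j+2)/5]$, and let all other gates and all outputs read $5x'_j-2$ in place of $x_j$. The copies are never at a kink.

Let $J_2$ consist of the copies and $J_1$ of all other indices.

Let $J^\vartheta$ be the formal Jacobian of $(\alpha_1,\alpha_2,\alpha_3)$ with respect to $(x_1,x_2,x_3)$. Row $0$ of $Q$ vanishes, and the gate block of $Q$ is strictly lower triangular. Taking a Schur complement gives

$$\det(I-\Theta Q)=\det\big(I_3-\operatorname{diag}(\vartheta_1,\vartheta_2,\vartheta_3)J^\vartheta\big).\tag{6}$$

This proves (a).

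Now choose $\tau\le\epsilon$ small. Outputs are Lipschitz in $x$, and formal gradients are Lipschitz in $\vartheta$, with constant $C$. By Lemma 3.4, at every $\tau$-evaluation the values $\alpha_1,\alpha_2,\alpha_3$ and their formal gradients are within $2\epsilon$ of those of $\tilde G$. Likewise $\alpha_{\rm out}$ and $o_4$ are within $1/8$ of $4u_1-2K+5/2$ and $\Delta^{b+2}(s)$.

(b) For a $\tau$-solution, $(x_1,x_2,x_3)$ lies in $[-\tau,1+\tau]^3$, and $\tilde G$ maps this cube into itself. Hence $\|\xi-G(s,\xi)\|_\infty\le8Y\epsilon\le1/(100Y)$. We assign to $x$ the line from Lemma 4.1, and call $x$ exceptional if $\ell\ne\ell_0$ and $t\le-2$. The assignment is locally constant because the curves have distance at least $1$.

At an exceptional point, $u_1$ rounds to $\ell(0)$. At any other point with $s\ge3/8$, the number $t$ is close to $\bar t(s)=T+1$, so $|u_1-\ell(T)|\le1/8$. Then $4u_1-2K+5/2$ is at least $2$ if $\ell(T)\ge K/2$, and at most $-1$ otherwise.

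(c) Case (c1) follows from (6) and $\|J^\vartheta\|\le C$. In case (c2) the Jacobian of $G(s,\cdot)$ vanishes. In case (c3) it is strictly lower triangular by Lemma 4.1. In both cases the right-hand side of (6) would equal $1$ with this Jacobian in place of $J^\vartheta$. Its entries are bounded independently of $\epsilon$, so the error is at most $1/2$ for small $\epsilon$.

(d) Consider the first points of the path at which $s$ reaches the $2^b+1$ multiples of $2^{-b-2}$ in $[1/8,3/8]$. There $o_4$ is alternately at most $1/8$ and at least $7/8$. Since $o_4$ is affine, it is monotone on each segment.

(e) We add $\epsilon_1^{\,j}$ to the constant term of $\alpha_j$ for $j=1,\dots,p$, with $\epsilon_1\le\tau/2$ small, and then halve $\tau$. Evaluations and solutions of the new system are $\tau$-evaluations and $\tau$-solutions of the old one. So (a)–(d) remain true.

Suppose a $0$-solution with $s\in\{0,1/2\}$ has $\alpha_j(x)\in\{0,1\}$. Let $\mathcal I:=\{i\ge1\mid0<x_i<1\}$. The equations $x_i=\alpha_i(x)$ for $i\in\mathcal I\cup\{j\}$ are $|\mathcal I|+1$ linear equations in the unknowns $x_{\mathcal I}$. Their solvability makes $\epsilon_1$ a root of a nonzero polynomial whose coefficients have polynomial length, independently of $\epsilon_1$. This is impossible for small $\epsilon_1$.

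For fixed $s$, the $0$-solutions correspond to the fixed points of the piecewise affine map $(x_1,x_2,x_3)\mapsto([\alpha_1],[\alpha_2],[\alpha_3])$ computed by the circuit. For $s=0$ the map $G$ is constant, so this map is a contraction of $[0,1]^3$ with factor at most $1/2$. Its fixed point is rational of polynomial length, and it is found by iteration and rounding.

For $s=1/2$, consider the cube of radius $1/4$ around $(T+1,\ell_0(T),\ell_0(T))$. It contains all $0$-solutions on the main line, and $G$ maps it to its center. Hence the circuit defines a contraction of this cube into itself. □

The link with interior points is the following scalar fact.

**Lemma 4.4.** *Let $0<\tau\le1/8$ and $h\le\tau^3/36$. Suppose that real numbers $x,\alpha$ and $\lambda^\pm,w^\pm>0$ satisfy*

$$0<w^--x\le h,\qquad0<w^++x-1\le h,\qquad\lambda^\pm w^\pm\le h,\qquad|x-\alpha+\lambda^+-\lambda^-|\le h.$$

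*Then $x$, $\alpha$ and $\vartheta:=(1+\lambda^-/w^-+\lambda^+/w^+)^{-1}$ satisfy (5).*

*Proof.* We have $x\in[-h,1+h]$. Suppose $x\ge[\alpha]+3\sqrt h$. Then $[\alpha]<1$, so $\alpha\le[\alpha]$. This gives $w^-\ge3\sqrt h$ and $\lambda^-\ge x-\alpha-h\ge2\sqrt h$, contradicting $\lambda^-w^-\le h$. By symmetry, $|x-[\alpha]|\le3\sqrt h\le\tau/2$.

If $\alpha\in(\tau,1-\tau)$, then $w^\pm\ge\tau/2$, and so $\lambda^\pm/w^\pm\le4h/\tau^2\le\tau/2$. If $\alpha<-\tau$, then $\lambda^-\ge\tau/2$, and so $\lambda^-/w^-\ge\tau^2/(4h)\ge1/\tau$. The case $\alpha>1+\tau$ is symmetric. □

## 5. Complexity analysis

A *$b$-run* is a run of Algorithm 1 with

$$\|z^0\|_\infty\le2^b,\qquad\min_iH_{n+i}(z^0)\ge2^{-b},\qquad\zeta\ge m+1/b,\qquad\limsup_{k\to\infty}\sigma_k<1.$$

There is no further restriction on $\gamma$, $\eta_k$ or $\sigma_k$.

Take the system of Proposition 4.3 and two parameters $\kappa,\omega\in(0,1]$. Put $\kappa_j:=\kappa$ for $j=1,2,3$, and $\kappa_j:=1$ otherwise. Player $\nu\in\{1,2\}$ solves

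$$\min_{(x_j)_{j\in J_\nu}}\ \frac12\sum_{j\in J_\nu}\kappa_j\big(x_j-\alpha_j(x)\big)^2\qquad\text{s.t.}\qquad-x_j\le0,\quad x_j-1\le0\quad(j\in J_\nu).\tag{7}$$

Player 1 owns the clock and has in addition the *clock constraint*

$$\omega\,(1/2-s)\le0.\tag{8}$$

We denote the multipliers and slacks of the bounds by $\lambda_j^\mp,w_j^\mp$, and those of (8) by $\lambda^c,w^c$. By Proposition 4.3(a),

$$F_j=\kappa_j\big(x_j-\alpha_j(x)\big)+\lambda_j^+-\lambda_j^-,$$

with the extra term $-\omega\lambda^c$ for $j=0$. Let $D_j:=\lambda_j^-/w_j^-+\lambda_j^+/w_j^+$, with the extra term $\omega^2\lambda^c/w^c$ for $j=0$. With $\vartheta_j:=\kappa_j/(\kappa_j+D_j)$, formula (3) becomes

$$|\det JH(z)|=\prod_iw_i\ \prod_j(\kappa_j+D_j)\ \,|\det(I-\Theta Q)|.\tag{9}$$

The idea is that three things happen in turn as the residual decreases. First the gates become accurate, while the barrier still suppresses the weak feedback into $x_1,x_2,x_3$. Then the feedback takes effect and brings $\xi$ to the start of the main line. Only afterwards is the even weaker constraint (8) felt, and it drives the clock.

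Accordingly, we fix the parameters in the following order.

1. Let $h_1\le\tau^3/72$ be small, with $h_1<2^{-b}$.
2. Choose $R\ge1$ so that Lemma 2.1 applies to every $b$-run. By (1) one can take $R\le C$, since $\|H(z^0)\|\le C$ uniformly in $\kappa$ and $\omega$.
3. Choose $\kappa$ small, and put $h_2:=\kappa h_1$.
4. Put $\omega:=h_2^{2m+1}/(4R^{2m})$ and $\varepsilon:=\omega/8$.

**Lemma 5.1.** *The game (7), (8) has the following properties.*

(a) *$\|z\|\le C$ on $\mathcal N(R)$.*

(b) *Let $z\in Z_I$. If $\|H(z)\|\le h_1$, then $(x,\vartheta)$ is a $\tau$-evaluation. If $\|H(z)\|\le h_2$, then $x$ is a $\tau$-solution. If $\|H(z)\|\le\varepsilon$, then also $s\ge3/8$.*

(c) *If $z\in\mathcal N(R)$ and $h_2\le\|H(z)\|\le h_1$, then $|s|\le\tau$.*

(d) *If $z\in\mathcal N(R)$, then $\det(I-\Theta Q)\ge1/2$, unless $\|H(z)\|\le h_2$ and $x$ is exceptional.*

*Proof.* (a) From $w>0$ and $g(x)+w\le R$ we get $x_j\in[-R,1+R]$ and $w_i\le2R+1$. The bound on $F$ then gives $\|E\lambda\|\le C$. Here $E=B^\top$. For $\hat x:=(\frac34,\dots,\frac34)$ we obtain

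$$C\ge(x-\hat x)^\top E\lambda=\lambda^\top\big(g(x)-g(\hat x)\big)\ge-\lambda^\top w+\frac\omega4\sum_i\lambda_i,$$

which bounds $\lambda$.

(b) The inputs lie in $[-h_1,1+h_1]$. Apply Lemma 4.4 to the gates, and to $j=1,2,3$ with the multipliers $\lambda_j^\pm/\kappa$. The last claim follows from $\omega(1/2-s)<\|H(z)\|$.

(c) The definitions of $\mathcal N(R)$ and $\omega$ give $\omega(1/2-s)+w^c\ge2\omega$. Hence $w^c\ge\omega$ and $\omega\lambda^c\le w^c\lambda^c\le h_1$. So Lemma 4.4 applies to the clock with $h=2h_1$ and $\alpha=-1$.

(d) If $\|H(z)\|\ge h_1$, then

$$D_j\ge\frac{\lambda_j^-w_j^-}{(w_j^-)^2}\ge\frac{h_1^{2m+1}}{2R^{2m}(2R+1)^2}.$$

This bound does not involve $\kappa$. For small $\kappa$ we are therefore in case (c1) of Proposition 4.3. If $h_2\le\|H(z)\|\le h_1$, we are in case (c2). If $\|H(z)\|\le h_2$ and $x$ is not exceptional, we are in case (c3). □

**Theorem 5.2.** *From a line system and $b$ one can construct in polynomial time a two-player LQGNEP and a rational $\varepsilon>0$ with the following properties. Each cost is strongly convex in the player's own variables, and all constraints are bounds. There is a strictly complementary KKT point $z^*$ with nonsingular $JH(z^*)$ such that*

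(a) *every $b$-run is well defined and converges to $z^*$;*

(b) *$x^*_{\rm out}\in\{0,1\}$ is the value of the line system;*

(c) *every $b$-run satisfies $\|H(z^k)\|>\varepsilon$ for all $k<2^b$.*

*Proof.* We use the game (7), (8). Its equilibria are the $0$-solutions with $s=1/2$. At each of them every variable has at most one active constraint, so the multipliers are unique. Let $z^*$ be the KKT point belonging to $x^*$ from Proposition 4.3(e). It is strictly complementary, and (b) follows from Proposition 4.3(b).

Let $\vartheta$ be the indicator vector of the variables without an active constraint at $x^*$. If $JH(z^*)d=0$, strict complementarity gives $(I-\Theta Q)d_x=0$. Hence $d_x=0$ by (c3), and then $d=0$.

(a) Consider

$$\mathcal N_1:=\{z\in\mathcal N(R)\mid\|H(z)\|\le h_2\ \text{and }x\text{ is not on the main line}\}.$$

If $z\in\mathcal N(R)$ and $\|H(z)\|=h_2$, then $x$ is on the main line by Lemma 5.1(c). So the inequality in the definition of $\mathcal N_1$ is always strict. Since the line is locally constant, $\mathcal N_1$ is both open and closed in $\mathcal N(R)$.

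The set $\mathcal R:=\mathcal N(R)\setminus\mathcal N_1$ is bounded and closed relative to $Z_I$. It contains $z^0$, because $\|H(z^0)\|>h_1$. By (9) and Lemma 5.1(d), $JH$ is nonsingular on $\mathcal R$.

If $z^k\in\mathcal R$, the next step is thus well defined. By Lemma 2.1 the segment $[z^k,z^{k+1}]$ lies in $\mathcal N(R)$. Being connected, it lies in $\mathcal R$. By induction the whole polygon does, and Lemma 2.2 gives $H(z^k)\to0$. Every accumulation point is a KKT point on the main line, so it equals $z^*$.

(c) Let $\|H(z^k)\|\le\varepsilon$. On the polygon from $z^0$ to $z^k$ take the last point with $\|H\|=h_2$. By Lemma 5.1, the remaining part projects to a path of $\tau$-solutions from $s\le\tau$ to $s\ge3/8$. Proposition 4.3(d) gives $k\ge2^b$. □

Together with Lemma 3.2(a) we obtain our main result.

**Corollary 5.3.** *For two-player LQGNEPs it is PSPACE-hard to decide whether a given constraint is active at the limit of Algorithm 1. This holds even under the promise that all $b$-runs converge to the same strictly complementary KKT point with nonsingular Jacobian. In particular, it holds for the choice $x^0=0$, $\lambda^0=w^0=(10,\dots,10)$, $\zeta=\lceil3m/2\rceil$ of* [6, Section 7].

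**Remark 5.4.** The games satisfy conditions (A1), (A2) and (A4) of [6, Assumption 3.2], that is, bounded iterates, equal slacks for repeated constraints (there are none), and a nonsingular matrix $A$. The regularity condition (A5) holds at the limit. The nonsingularity condition (A6) holds on $\mathcal R$. These are the local forms described in [6, Remark 3.3]. We do not claim that (A6) holds on all of $Z_I$.

The identification of the limit used only that the polygon is a path in $\mathcal N(R)$. Every continuous path in $\mathcal N(R)$ that starts with $\|H\|>h_2$ and along which $H\to0$ converges to $z^*$. So the same limit is forced on path-following methods whose steps stay in this set.

Unless P = PSPACE, no polynomial-time procedure can therefore predict the final active set of Algorithm 1. A hybrid method might of course end at another equilibrium. To cover this possibility, we consider the task that the convergence theory guarantees, without prescribing the output.

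**Problem PR.** The input is a jointly convex LQGNEP with nonempty bounded feasible set, a rational $z^0\in Z_I$, an integer $\zeta\in(m,2m)$ and rational numbers $\varepsilon,\delta>0$. Find a rational $z\in Z_I$ such that

(i) $\|H(z)\|\le\varepsilon$, or

(ii) $\psi(z)\le\psi(z^0)$, and in addition $|\det JH(z)|\le\delta$ or $\|z\|\ge1/\delta$.

Since $e^\psi$ is a rational function, an answer can be verified in polynomial time.

**Theorem 5.5.** *Problem PR is CLS-complete. It remains so for two players, bound constraints and the starting point of Corollary 5.3.*

*Proof. Hardness.* Use the game (7), (8) with $b=4$. For $z\in\mathcal N(R)$ with $\|H(z)\|>\varepsilon$, we have $\lambda_iw_i\ge1/C$, and hence $w_i\ge1/C$ by Lemma 5.1(a). By (9) we can choose $\delta$ so small that such a point satisfies (ii) only if $\det(I-\Theta Q)<1/2$. By Lemma 5.1, every answer then yields an exceptional $\tau$-solution or a $\tau$-solution with $s\ge3/8$. By Proposition 4.3(b), it solves the problem of Lemma 3.2(b).

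*Membership in PPAD.* Let $\Pi$ be the projection onto the feasible polytope. The self-map $x\mapsto\Pi(x-F(x,0))$ is computable in polynomial time [21] and has Lipschitz constant at most $C$. For such maps, finding a point that is moved by less than a given rational tolerance is in PPAD [10].

Let $x$ be such a point and $y$ its image. Give each player the multipliers of the projection problem. They form a vector $\lambda\ge0$ with $\lambda\circ g(y)=0$ and $y-x+F(x,\lambda)=0$. Hence $\|F(y,\lambda)\|\le C\|x-y\|$. Adding a small number to all entries of $\lambda$ and of $w:=-g(y)$ gives an answer of type (i).

*Membership in PLS.* Let $z$ lie in the level set and be no answer. By (4), all of $H_{n+i}(z)$, $\lambda_i$ and $w_i$ are at least $1/C$. Also $\|JH(z)^{-1}\|\le C$. Thus $d:=-JH(z)^{-1}H(z)$ satisfies $\|d\|\le C$ and, by (2), $\nabla\psi(z)^\top d\le-2$. A ball of radius $1/C$ around $z$ lies in $Z_I$, and the first two derivatives of $\psi$ are bounded by $C$ on it.

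Hence a fixed small step along $d$, followed by rounding to a fixed fine grid through $z^0$, moves by at most $1$ and lowers $e^\psi$ by at least $1/C$. We may assume $\|z^0\|<1/\delta$, and we restrict the grid to norm at most $1/\delta+1$. Grid points in the level set have cost $e^\psi$, and those that are no answer have the rounded step as their neighbor. All other grid points have a larger cost and the neighbor $z^0$. Every local optimum is an answer. □

## 6. Shared constraints with unequal multipliers

We now consider jointly convex LQGNEPs in which $\theta_\nu$ is a strongly convex function of $x^\nu$ alone. Suppose that all copies of each shared constraint start with equal slacks and equal multipliers. By [6, Corollary 4.3], every KKT point at which the run accumulates then has equal multipliers. Its $x$-part is the unique minimizer of $\sum_\nu\theta_\nu$ over the feasible set, which is computable in polynomial time [21].

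We show that an arbitrarily small imbalance of the multipliers destroys this. We use condition (A3) of [6], which was introduced there to obtain fast local convergence:

$$\sigma_k\mu_k\le c\,\|H(z^k)\|\,\min_iH_{n+i}(z^k)\qquad\text{for all }k.\tag{10}$$

**Theorem 6.1.** *From a line system, $b$ and a rational $\rho>1$ one can construct in polynomial time a two-player game of the above type, a point $z^0\in Z_I$ and a rational $\varepsilon>0$ with the following properties.*

(a) *At $z^0$ the two copies of each shared constraint have equal slacks, and their multipliers have quotient $1$ or $\rho$.*

(b) *Every run from $z^0$ with $\zeta\ge m+1/b$, $\gamma\ge2^{-b}$ and (10) for $c=2^b$ is well defined and bounded, and $H(z^k)\to0$.*

(c) *In each such run, $x^k_{\rm out}$ converges to the value of the line system, and $\|H(z^k)\|>\varepsilon$ for all $k<2^b$.*

*In particular, for every fixed $\rho>1$ it is PSPACE-hard to predict the limit of a given coordinate.*

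*Proof.* Take the system of Proposition 4.3. Player $\nu$ owns $x_j$ for $j\in J_\nu$, and two new variables $y_j,y'_j$ for each $j\notin J_\nu$. With $\tilde x:=(\rho y+y')/(\rho-1)$ and a large number $U$, let

$$\theta_\nu:=\frac12\sum_{j\in J_\nu}\big(x_j-(2+\rho)\alpha_j(\tilde x)\big)^2+\frac12\sum_{j\notin J_\nu}\big((y_j+\rho U)^2+(y_j'+U)^2\big).$$

By Proposition 4.3(a), this is a strongly convex function of the variables of player $\nu$ alone. We keep the bounds in (7) and the constraint (8), and add the shared constraints

$$x_j-y_j\le0,\qquad-x_j-y_j'\le0\qquad(j=0,\dots,p).$$

We will fix $U$, then a small number $h$, and finally $\omega$.

Equal slacks of two copies remain equal on the whole polygon, because the corresponding rows of the Newton system coincide [6, Lemma 4.2]. We consider only such points and call the common slacks $v_j,v_j'$. Let $\pi_j,\pi_j'$ be the multipliers of the owner of $y_j,y_j'$. Write those of the owner of $x_j$ as $r_j\pi_j$ and $r_j'\pi_j'$.

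Let $\Phi$ be the total of the first sums in $\theta_1$ and $\theta_2$. Then

$$F_y=\nabla_y\Phi+y+\rho U1-\pi,\qquad F_{y'}=\nabla_{y'}\Phi+y'+U1-\pi'.$$

Since $\nabla_y\Phi=\rho\nabla_{y'}\Phi$, these gradients cancel in the combination

$$\begin{aligned}F_x+F_y-\rho F_{y'}={}&x+y-\rho y'-(2+\rho)\alpha(\tilde x)+\lambda^+-\lambda^--\omega\lambda^ce_0\\&+(r-1)\circ\pi-(r'-\rho1)\circ\pi',\end{aligned}\tag{11}$$

where $e_0$ is the unit vector of the clock. So for $r_j=1$ and $r'_j=\rho$, one player reads $x_j$ without the reading acting back on it.

*Step 1: The shared constraints are nearly active.* Let $z\in Z_I$ and $\|H(z)\|\le h\le1$. Then $x\in[-1,2]^{p+1}$. Moreover $y=x+v$ and $y'=-x+v'$ up to errors of size $h$. The formulas for $F_y$ and $F_{y'}$ give

$$(\pi,\pi')=P\,(v,v')+U(\rho1,1)+e,$$

where $P$ is the positive definite Hessian of $\theta_1+\theta_2$ in $(y,y')$, and $\|e\|_\infty\le C$ independently of $U$. Fix $U\ge4C$. Multiplying by $(v,v')>0$ yields

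$$\tfrac34U\sum_j(v_j+v'_j)\le v^\top\pi+v'^\top\pi'\le2(p+1)h.$$

For small $h$ we conclude

$$\|v\|,\ \|v'\|,\ \|y-x\|,\ \|y'+x\|,\ \|\tilde x-x\|\le Ch,\qquad\pi_j,\pi_j'\in[U/2,\,2\rho U].\tag{12}$$

*Step 2: Nonsingularity.* Suppose in addition that

$$|r_j-1|\le h,\qquad|r_j'-\rho|\le h\qquad\text{for all }j.\tag{13}$$

By (11) and (12), for $j\ge1$,

$$\Big|x_j-\alpha_j(x)+\frac{\lambda_j^+-\lambda_j^-}{2+\rho}\Big|\le Ch.\tag{14}$$

Define $D_j$ as in Section 5, and put $\vartheta_j:=(2+\rho)/(2+\rho+D_j)$. For small $h$, Lemma 4.4 shows that $x$ is a $\tau$-solution and $(x,\vartheta)$ a $\tau$-evaluation. Assume that $x$ is on the main line. Then $\|(I-\Theta Q)^{-1}\|\le C$ by (c3) and Cramer's rule.

Let $JH(z)d=0$ and $\varrho:=\|(d_x,d_y,d_{y'})\|$. The rows of $F_y$ and $F_{y'}$ give $\|d_\pi\|,\|d_{\pi'}\|\le C\varrho$. The constraint and complementarity rows give $d_y-d_x=d_v=-(v/\pi)\circ d_\pi$, and similarly for $d_{y'}+d_x$. Both vectors therefore have norm at most $Ch\varrho$.

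The same rows show that the components of $d$ for the other copies of the multipliers are $r\circ d_\pi$ and $r'\circ d_{\pi'}$. Forming the combination (11) of the rows of $JH(z)d=0$, we get

$$\big\|\big((2+\rho)(I-Q)+\operatorname{diag}(D_j)\big)d_x\big\|\le Ch\varrho.$$

Dividing row $j$ by $2+\rho+D_j$ gives $\|(I-\Theta Q)d_x\|\le Ch\varrho$. Hence $\varrho\le Ch\varrho$, where $C$ depends neither on $h$ nor on $\omega$. For small $h$ this forces $\varrho=0$, and then $d=0$.

*Step 3: The starting point.* Take $x=x^\circ$ from Proposition 4.3(e), $y=x^\circ$, $y'=-x^\circ$, $r_j=1$ and $r_j'=\rho$. Determine $\pi,\pi'>0$ from $F_y=F_{y'}=0$. By (11) and $x^\circ=[\alpha(x^\circ)]$, this extends to a KKT point of the game without (8). It is strictly complementary by Proposition 4.3(e).

Now replace each zero multiplier by $\omega$, put $\lambda^c:=1$, and let $w:=-g+\omega1$ for all constraints. This defines $z^0\in Z_I$, and (a) holds. We have $\|H(z^0)\|\le C\omega$ and $H_{n+i}(z^0)\ge\omega/C$. By (1), Lemma 2.1 applies with some $R\le C\omega$. Choose $\omega$ so small that

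$$16\rho^2\,4^bR\le h.\tag{15}$$

*Step 4: The quotients hardly move.* Let $\mathcal R$ be the set of points of $\mathcal N(R)$ that have equal slacks, satisfy (13), and have $x$ on the main line. It contains $z^0$ and is closed relative to $Z_I$. It is bounded by (12), (13) and the argument of Lemma 5.1(a). By Step 2, $JH$ is nonsingular on it.

Assume that the polygon up to $z^k$ lies in $\mathcal R$. Then the next segment is defined. It lies in $\mathcal N(R)$, so (12) holds on it. Consider one shared constraint, with slack $v$ and multipliers $\pi$ and $r\pi$ at $z^k$. Put $f(t):=1-t-t\,d^k_v/v$. The Newton equation shows that at $z^k+td^k$ the two multipliers are

$$\pi(t)=\pi f(t)+t\sigma_k\mu_k/v,\qquad r(t)\pi(t)=r\pi f(t)+t\sigma_k\mu_k/v.$$

By (10), $\sigma_k\mu_k\le2^b\|H(z^k)\|\,\pi v$. With (12) and $|1-r|\le\rho$ we obtain, for $0\le t\le t_k$,

$$|r(t)-r|=\frac{|1-r|\,t\sigma_k\mu_k}{v\,\pi(t)}\le4\rho^2\,2^b\,t_k\|H(z^k)\|.\tag{16}$$

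Conditions (10) and (15) also give $\sigma_i\le2^bR\le1/2$ for $i\le k$. Put $\Sigma_i:=t_0+\dots+t_{i-1}$. By (2) and (S.2), $\psi(z^i)\le\psi(z^0)-\gamma(\zeta-m)\Sigma_i$. Hence $\|H(z^i)\|\le Re^{-\gamma\Sigma_i/2}$ by (1). Since $t_i\le1$,

$$\sum_{i\le k}t_i\|H(z^i)\|\le Re^{\gamma/2}\int_0^\infty e^{-\gamma\Sigma/2}\,d\Sigma\le\frac{4R}{\gamma}\le4\cdot2^bR.$$

Summing (16) and using (15), we see that (13) holds on the new segment. Its $x$-parts are thus $\tau$-solutions, and by connectedness they lie on the main line. So the whole polygon lies in $\mathcal R$, and Lemma 2.2 gives (b).

At an accumulation point we have $s\ge1/2$, and $x$ is a $\tau$-solution on the main line. If the value of the system is $1$, then $\alpha_{\rm out}(x)\ge3/2$. So (14) gives $\lambda^+_{\rm out}>0$, and therefore $x_{\rm out}=1$. In the other case we get $x_{\rm out}=0$ in the same way. Finally, with $\varepsilon:=\omega/8$, the inequality $\|H(z^k)\|\le\varepsilon$ implies $s\ge3/8$. Proposition 4.3(d) then gives $k\ge2^b$. □

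## 7. An example

The clock and the tent gates alone already produce exponentially long runs. In this case the assumptions of [6] hold in their global form.

**Example 7.1.** Consider $2b+5$ players, each controlling one of the variables $s,y_1,y_1',\dots,y_{b+2},y_{b+2}'\in[0,1]$. With $o_0:=s$ and $o_i:=y_i-y_i'$, their costs are

$$\tfrac12(s+1)^2,\qquad\tfrac12(y_i-2o_{i-1})^2,\qquad\tfrac12(y'_i-2o_{i-1}+1)^2.$$

The first player has the additional constraint $\omega(2/3-s)\le0$.

The unique equilibrium is $s=2/3$, $y_i=1$, $y_i'=1/3$, and it is strictly complementary. The matrix $Q$ is strictly lower triangular. So all principal minors of $A=I-Q$ equal $1$, and by (9) the matrix $JH$ is nonsingular on all of $Z_I$. The iterates are bounded as in Lemma 5.1(a). Hence [6, Assumption 3.2] holds whenever the $\sigma_k$ satisfy (10).

Take the starting point and the weight $\zeta$ of Corollary 5.3. By (1), Lemma 2.1 applies with an integer $R=\mathcal O(b^2)$. Put

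$$\tau:=2^{-b-5},\qquad h_1:=\frac{\tau^3}{72},\qquad\omega:=\frac{h_1^{2m+1}}{4R^{2m}},\qquad\varepsilon:=\frac\omega8.$$

These numbers have $\mathcal O(b^2)$ digits.

If $\|H\|\le h_1$, Lemma 4.4 gives $|o_i-\Delta(o_{i-1})|\le2\tau$, and therefore $|o_{b+2}-\Delta^{b+2}(s)|\le1/4$. As in Lemma 5.1, points of the polygon satisfy $|s|\le\tau$ if $\|H\|=h_1$, and $s\ge3/8$ if $\|H\|\le\varepsilon$. The counting argument of Proposition 4.3(d) shows that every run needs at least $2^b$ iterations to reach the accuracy $\varepsilon$.

Let $\tilde\sigma:=\sup_k\sigma_k<1$. By (1) and (2), every lower bound $t_{\min}$ on the stepsizes, such as the one in [6, Corollary 4.11], satisfies

$$t_{\min}\le\frac{\ln(R/\varepsilon)}{\gamma(1-\tilde\sigma)(2^b-1)}=\frac{\mathcal O(b^2\,2^{-b})}{\gamma(1-\tilde\sigma)}.$$

## 8. Conclusion and outlook

On linear-quadratic two-player games the potential reduction algorithm can be forced to carry out an arbitrary polynomial-space computation. Within the class of $b$-runs, no choice of the starting point or the parameters avoids this. For separable strongly convex costs with shared constraints, equal starting values make the limit easy to compute, while any fixed imbalance of the multipliers allows PSPACE-hard instances under (10). The weaker task of finding some approximate KKT point or a near failure of the convergence hypotheses is CLS-complete for compact jointly convex games.

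These are worst-case statements in exact arithmetic. The data have polynomial length but live on exponentially different scales, so there is no conflict with the good practical performance reported in [7].

Two questions remain open. The first is the complexity of LQGNEPs whose Newton matrix is nonsingular on all of $Z_I$, which is closely tied to the P-matrix linear complementarity problem. Example 7.1 rules out a polynomial bound there for Algorithm 1, but not for other methods. The second is whether Theorem 6.1 holds for starting points that are chosen independently of the game.

## References

[1] I. Adler, C. H. Papadimitriou, A. Rubinstein: *On simplex pivoting rules and complexity theory*, in: Proc. IPCO 2014, Lecture Notes in Computer Science 8494, Springer (2014) 13–24.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig: *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. 2 (2018) 140–178.

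[3] C. H. Bennett: *Time/space trade-offs for reversible computation*, SIAM J. Computing 18 (1989) 766–776.

[4] C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou: *The complexity of computing a Nash equilibrium*, SIAM J. Computing 39 (2009) 195–259.

[5] C. Daskalakis, C. H. Papadimitriou: *Continuous local search*, in: Proc. SODA (2011) 790–804.

[6] A. Dreves: *Linear and superlinear convergence of a potential reduction algorithm for generalized Nash equilibrium problems*, Minimax Theory Appl. 9/1 (2024) 55–84.

[7] A. Dreves, F. Facchinei, C. Kanzow, S. Sagratella: *On the solution of the KKT conditions of generalized Nash equilibrium problems*, SIAM J. Optimization 21 (2011) 1082–1108.

[8] M. E.-Nagy, L. A. Végh: *Handicap reduction for linear complementarity problems*, arXiv:2605.10701 (2026).

[9] D. Eppstein: *The complexity of iterated reversible computation*, TheoretiCS 2 (2023).

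[10] K. Etessami, M. Yannakakis: *On the complexity of Nash equilibria and other fixed points*, SIAM J. Computing 39 (2010) 2531–2597.

[11] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani: *The complexity of gradient descent: CLS = PPAD ∩ PLS*, J. ACM 70/1 (2023), Article 7.

[12] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani: *The complexity of computing KKT solutions of quadratic programs*, in: Proc. STOC (2024); arXiv:2311.13738.

[13] J. Fearnley, S. Gordon, R. Mehta, R. Savani: *Unique end of potential line*, J. Comput. System Sci. 114 (2020) 1–35.

[14] J. Fearnley, R. Savani: *The complexity of the simplex method*, in: Proc. STOC (2015) 201–208.

[15] A. Ghosh, P. W. Goldberg, A. Hollender: *The complexity of computing a unique Nash equilibrium*, arXiv:2612.13114 (2026).

[16] P. W. Goldberg, C. H. Papadimitriou, R. Savani: *The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions*, ACM Trans. Econ. Comput. 1/2 (2013), Article 9.

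[17] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao: *Further collapses in TFNP*, SIAM J. Computing 53 (2024) 573–587.

[18] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis: *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989) 379–416.

[19] M. Kojima, N. Megiddo, T. Noma, A. Yoshise: *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin (1991).

[20] A. Kontogiannis, I. Panageas, V. Pollatos, J. Yan: *Finding a positive index Nash equilibrium is PPADS-complete*, arXiv:2609.23879 (2026).

[21] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan: *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys. 20/5 (1980) 223–228.

[22] H. Ma, L. A. Végh, A. Vladu: *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815 (2026).

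[23] R. D. C. Monteiro, J.-S. Pang: *A potential reduction Newton method for constrained equations*, SIAM J. Optimization 9 (1999) 729–754.

[24] K. G. Murty: *Computational complexity of complementary pivot methods*, Math. Programming Study 7 (1978) 61–73.

[25] A. Schrijver: *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).

[26] T. Wang, R. D. C. Monteiro, J.-S. Pang: *An interior point potential reduction method for constrained equations*, Math. Programming 74 (1996) 159–195.
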